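# The Cost of Preconditioned Iteration for Functions of a Schur Complement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S=C+BA^{-1}B^*$ be the Schur complement of a saddle point problem, and suppose that a preconditioner for $A$ is given. This paper studies how many products with $A$ a deterministic method needs, in the worst case, to compute $f(S)b$ to accuracy $\varepsilon$. Functions of $A$ itself are a special case. Among functions continuous on $[0,\infty]$, only the rational ones can be computed with $O(\log(1/\varepsilon))$ products. For functions analytic in a sector and Hölder continuous at $0$ and $\infty$, the singular values of the Loewner operator determine the attainable number of digits up to a constant factor. For the functions of Stieltjes type in this class they determine it with the exact asymptotic constant, which a new iteration attains. Fractional powers and the exponential are treated as applications.

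## 1. Introduction

This paper concerns the limits of preconditioning for problems associated with the operator

$$\begin{pmatrix}A&B^*\\ B&-C\end{pmatrix}.\tag{1.1}$$

Here $A$ is symmetric positive definite on a Euclidean space $V^1$, $C$ is symmetric positive semidefinite on a Euclidean space $V^2$, and $B$ maps $V^1$ to $V^2$. The Schur complement is

$$S=C+BA^{-1}B^*.\tag{1.2}$$

We are given a symmetric positive definite $A_0$ and a number $\kappa>1$ such that

$$A_0\le A\le\kappa A_0.\tag{1.3}$$

Throughout, $\varepsilon$ is the required accuracy and

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad g=\log\frac1\rho,\qquad L=\log\frac1\varepsilon .$$

The preconditioned conjugate gradient method applies $A^{-1}$ with about $L/g$ products by $A$.

If a well-conditioned system $Sy=b$ is solved by an outer iteration, with an inner iteration for each $A^{-1}$, the cost is of order $L^2$. Bramble and Pasciak [5] showed that the two levels can be merged. Their positive definite reformulation of (1.1) has a cost of order $L$, like a single inner solve. We ask which other computations with $S$ admit such a saving, and what the true cost is when they do not.

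We therefore consider the vector $f(S)b$. When $B=I$ and $C=0$ we have $S=A^{-1}$, so fractional powers of $A$ and $e^{-A}$ are included. Taking $B^*B$ to be a mass matrix gives their finite element versions.

The established methods replace $f$ by a rational function and solve one shifted system for each pole [3], [11], [12], or use a Krylov method with inner solves of gradually relaxed accuracy [9]. For fixed $\kappa$, they need $O(L^3)$ products for fractional powers and $O(L^2)$ for the exponential.

On the other side, the conjugate gradient rate is optimal for linear systems [14]. Lower bounds for matrix functions in terms of polynomial approximation, valid even for randomized methods, are given in [6], [8]. They concern methods without a preconditioner. Applied to (1.3) with $A_0=I$, they give at most order $L$ for the functions above. We know of no earlier result that excludes an iteration of cost $O(L)$ for either function.

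We shall prove that, among functions continuous on $[0,\infty]$, such an iteration exists only for the rational ones. The cost for other functions is measured by the singular values $\sigma_j$ of the integral operator with kernel $(f(s)-f(s'))/(s-s')$. Define $\varepsilon_N$ by

$$\prod_{\sigma_j>\varepsilon_N}\frac{\varepsilon_N}{\sigma_j}=\rho^N.\tag{1.4}$$

If $f$ is nonconstant, analytic in a sector, and Hölder continuous there at $0$ and $\infty$, then the least error attainable with $N$ products lies between $\varepsilon_N^{1+o(1)}$ and a fixed positive power of $\varepsilon_N$. If $f$ is also of Stieltjes type, that error is $\varepsilon_N^{1+o(1)}$. For a single resolvent there is one singular value, and (1.4) is the conjugate gradient rate. For $A^{-\alpha}b$, with $A\ge I$ and $0<\alpha<1$, we find that the least number of products is asymptotic to $L^3/(12\pi^2\alpha g)$.

These statements concern deterministic methods in exact arithmetic. The worst case is taken over all dimensions and all $A$ satisfying (1.3), and $\varepsilon\to0$ with $f$ and $\kappa$ fixed. Randomized methods, and methods that use further structure of $A$, are not covered.

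Section 2 states the general theorems, and Section 3 proves the lower bounds. Section 4 constructs the optimal iteration for functions of Stieltjes type. Section 5 proves the upper bound for general sectorial functions. The applications are in Section 6.

## 2. The Loewner Operator and the Main Estimates

A *method* is given $A_0,B,C$ and a vector $b$ with $|b|\le1$, and may compute with them freely. It learns about $A$ only from products $Av$, where $v$ may depend in any deterministic way on the earlier answers. Let $N(\varepsilon)$ be the least $N$ for which some method, using $N$ products, always returns a vector within $\varepsilon$ of $f(S)b$.

We call a real function $f$ *sectorial* if, for some $0<a\le\pi/8$ and $0<\alpha\le1$, it is analytic in $|\arg\zeta|<4a$ and satisfies there

$$|f(\zeta)-f(0)|\le c|\zeta|^\alpha,\qquad |f(\zeta)-f(\infty)|\le c|\zeta|^{-\alpha}.\tag{2.1}$$

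The letter $c$ denotes constants, which may change from line to line and depend only on $f$ and $\kappa$. We say that $f$ is *of Stieltjes type* if

$$f(s)=f(0)+\int_0^\infty\frac{s}{1+\tau s}\,dm(\tau),\qquad m\ge0,\quad\int\frac{dm}{1+\tau}<\infty .\tag{2.2}$$

In this case $f(1/\lambda)$ is a Stieltjes function of $\lambda$.

Write $f[s,s']$ for the divided difference, and put $\Lambda(s,s')=\sqrt{ss'}\,f[s,s']$. The *Loewner operator* (cf. [13]) is the operator on $L^2(0,\infty)$ with kernel $f[s,s']$. It is unitarily equivalent to the operator on $L^2(\mathbb R)$ with kernel $\Lambda(e^x,e^{x'})$. With $\sigma_1\ge\sigma_2\ge\cdots$ its singular values, set

$$H(t)=\sum_j\log_+(\sigma_j/t).$$

Then (1.4) reads $H(\varepsilon_N)=gN$.

**THEOREM 1.** *Let $f$ be sectorial and nonconstant, and let $0<\eta<1$. For all sufficiently small $\varepsilon$,*

$$H(\varepsilon^{1-\eta})\le gN(\varepsilon)\le H(\varepsilon^{c}).\tag{2.3}$$

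*If $f$ is also of Stieltjes type, then for all sufficiently small $\varepsilon$,*

$$gN(\varepsilon)\le H(\varepsilon^{1+\eta}).\tag{2.4}$$

**THEOREM 2.** *Let $f$ be real and continuous on $[0,\infty]$. If $f$ is rational, then $N(\varepsilon)=O(L)$. Otherwise $N(\varepsilon)/L\to\infty$.*

*Remark 1.* Replacing $A,A_0,B$ by $A\oplus I$, $A_0\oplus I$, $(B,\ C^{1/2})$ allows us to take $C=0$ without changing $S$. After padding the spaces to equal dimensions, an arbitrarily small change makes $B$ invertible. Then $S^{-1}=B^{-*}AB^{-1}$ has the preconditioner $B^{-*}A_0B^{-1}$. Since $f$ is continuous and the set (1.3) is compact, a method with error $\varepsilon$ for the case $B=I$, $C=0$ gives one with error $2\varepsilon$ in general. Both theorems therefore also hold for the narrower problem of computing $f(A^{-1})b$.

The proofs occupy Sections 3–5. We first record two properties of sectorial functions. Let $\Gamma$ be the positively oriented boundary of the sector $|\arg\zeta|<a$.

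**LEMMA 1.** *Let $f$ be sectorial.*

(i) *For $|\operatorname{Im}x|,|\operatorname{Im}x'|\le3a$,*

$$|\Lambda(e^x,e^{x'})|\le c\,e^{-\alpha(|\operatorname{Re}x|+|\operatorname{Re}x'|)/2}.\tag{2.5}$$

*Moreover, $\sigma_j\le c\,e^{-\sqrt j/c}$.*

(ii) *For every real matrix $G$, the map $Y\mapsto f(G(I+Y)G^*)$ extends analytically from real symmetric $Y$ to complex $Y$ with $\|Y\|\le1/c$, and is bounded there by $c$.*

*Proof.* The kernel in (2.5) equals $(f(e^x)-f(e^{x'}))/(2\sinh\frac{x-x'}2)$. For $|\operatorname{Re}(x-x')|\ge1$, (2.5) follows from (2.1). For the remaining points, it follows from (2.1) and Cauchy's estimate for the derivative.

Now cover $[-n,n]$ by $O(n)$ intervals of length $a$. On each, replace the kernel by its Taylor polynomial of degree $n$ in $x$, and replace it by zero elsewhere. This gives an approximation of rank $O(n^2)$ with Hilbert–Schmidt error $O(e^{-n/c})$, and proves (i).

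For (ii), let $R=(\zeta-GG^*)^{-1}$. Since $|\zeta-s|\ge(|\zeta|+s)/c$ for $\zeta\in\Gamma$ and $s\ge0$,

$$\|G^*RG\|\le c,\qquad\int_\Gamma|G^*Rb|^2\,|d\zeta|\le c|b|^2.$$

For small real symmetric $Y$, the resolvents of $G(I+Y)G^*$ and $GG^*$ differ by a rational function which has its poles in $(0,\infty)$ and is $O(|\zeta|^{-2})$ at infinity. Cauchy's formula gives

$$f(G(I+Y)G^*)=f(GG^*)+\sum_{n\ge1}\frac1{2\pi i}\int_\Gamma f(\zeta)\,RGY(G^*RGY)^{n-1}G^*R\,d\zeta .\tag{2.6}$$

By the Schwarz inequality, the $n$th term has norm at most $(c\|Y\|)^n$, also for complex $Y$. ∎

## 3. The Lower Bound

We first show that $N$ products, however chosen, can reduce the *volume* of the uncertainty in $k$ entries of $A^{-1}$ only by about $\rho^N$. The device of constructing $A$ while the method runs is classical [14]. The determinant estimate is what accounts for products that mix several right-hand sides.

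Put $x_0=(1+\kappa^{-1})/2$ and $r=(1-\kappa^{-1})/2$.

**LEMMA 2.** *For each $k$ and $N$ there is a space $V^1$, containing orthogonal subspaces $E=\mathbb R^k$ and $Z$, with the following property. Fix $A_0=I$, any $B,C,b$, and a method using $N$ products. Then there are a unit vector $z\in Z$ and a symmetric $k\times k$ matrix $Q$ with*

$$\|Q\|\le\tfrac12,\qquad\det Q\ge4^{-k}\rho^N,\tag{3.1}$$

*such that each $\gamma$ in the ellipsoid $\mathcal E=\{Q\xi:|\xi|\le1\}$ corresponds to an operator $A_\gamma$ satisfying* (1.3). *The method receives the same answers for all these operators, and the compression of $A_\gamma^{-1}$ to $E\oplus Z$ is*

$$x_0I+r(\gamma z^*+z\gamma^*).\tag{3.2}$$

*Proof.* Let $\omega$ be the distribution of $x=x_0+r\cos\phi$, where $\phi$ is uniform on $(0,\pi)$, and let $h(x)=\sin\phi$. We use the standard relations

$$\int\log h\,d\omega=-\log2,\qquad\int\log|x-\zeta|\,d\omega\ge\log\frac r2,\qquad\int\log x\,d\omega=\log\frac r{2\rho}.$$

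The last two give

$$\int\log|1-\zeta/x|\,d\omega\ge\log\rho\qquad\text{for all }\zeta\in\mathbb C.\tag{3.3}$$

By Carathéodory's theorem, some finitely supported positive measure $\nu$ on $[\kappa^{-1},1]$ gives the same integral as $\omega$ to $x^l$ for $-2N\le l\le2$. Let $\mathcal M=L^2(\nu;\mathbb R^k)$, and identify $E$ with its constant functions. Take $\dim Z=N+1$ and $\dim V^1=\dim\mathcal M+2N+1$.

We build an isometry $\iota$ from a growing subspace $K\subset\mathcal M$ into $V^1$, beginning with the identity on $K=E$. When the method submits $v_i$, write $v_i=\iota u_i+v_i'$, with $u_i\in K$ and $v_i'\perp\iota K$. Adjoin $u_i/x$ to $K$, and extend $\iota$ so that its range stays orthogonal to $Z$ and to $v_1',\dots,v_i'$. The dimension of $V^1$ allows this. Give the answer $\iota(u_i/x)+v_i'/x_0$.

At the end, extend $\iota$ to all of $\mathcal M$ in the same way. All answers then agree with the operator $A$ defined by

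$$A^{-1}=x_0I+rX,\qquad X=\iota(\cos\phi)\iota^*.$$

Choose a unit vector $z\in Z$ orthogonal to $v_1,\dots,v_N$. Let $P$ be the orthogonal projection in $\mathcal M$ onto the complement of the functions $hu_i/x$. For $w_0\in\mathcal M$ with $\|w_0\|\le\frac12$, set $w=\iota(hPw_0)$ and

$$(A')^{-1}=x_0I+rX',\qquad X'=X+wz^*+zw^*.$$

Both $w$ and $z$ are orthogonal to every $Av_i$. Hence $A'v_i=Av_i$.

To check (1.3), take $v\in V^1$ and put $u=\iota^*v$. Since $1\pm\cos\phi\ge h^2/2$,

$$|v|^2\pm(X'v,v)\ge\tfrac12\|hu\|^2+(v,z)^2-|(v,z)|\,\|hu\|\ge0.$$

Thus $\|X'\|\le1$, as required.

Define $T:E\to\mathcal M$ by $Te=P(he)$. As $\int\cos\phi\,d\nu=0$, the compression of $(A')^{-1}$ is (3.2) with $\gamma=T^*w_0$. These vectors fill the ellipsoid with $Q=\frac12(T^*T)^{1/2}$, and $\|Q\|\le\frac12$.

It remains to estimate the determinant. By construction, the $k\times N$ matrix $U=(u_1,\dots,u_N)$ satisfies $U=F_0+x^{-1}UF_1$, where $F_0,F_1$ are constant and $F_1$ is strictly upper triangular. Hence $Te=hR(x)e$, where, for some constant matrix $F_2$,

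$$R(x)=I_k-x^{-1}F_0(I_N-x^{-1}F_1)^{-1}F_2 .$$

Since $\det(I_N-x^{-1}F_1)=1$,

$$\det R(x)=\det\bigl(I_N-x^{-1}(F_1+F_2F_0)\bigr)=\prod_{i=1}^N(1-\zeta_i/x)$$

for certain complex $\zeta_i$. The entries of $R$ have degree at most $N$ in $1/x$, so $T^*T=\int h^2R^*R\,d\omega$. The concavity of $\log\det$ and (3.3) give

$$\log\det T^*T\ge\int\bigl(2k\log h+2\log|\det R|\bigr)\,d\omega\ge-2k\log2+2N\log\rho .$$

This is (3.1). ∎

We next choose data for which $f(S)b$ reveals $\gamma$. Let $s_1,\dots,s_k$ and $s_1',\dots,s_k'$ be positive numbers, and let $V^2=\mathbb R^k\oplus(Z\otimes\mathbb R^k)$. Define

$$Be_j=\sqrt{s_j}\,e_j,\qquad Bv=v\otimes\beta\quad(v\in Z),\qquad\beta_i=\sqrt{s_i'/k},$$

where $e_j$ is the standard basis of $E$, and let $B$ vanish on $(E\oplus Z)^\perp$. Put

$$D=\operatorname{diag}(s_j)\oplus\bigl(I\otimes\operatorname{diag}(s_i')\bigr),\qquad C=D-x_0BB^*,\qquad b=k^{-1/2}(1,\dots,1)\oplus0 .$$

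The Schwarz inequality gives $\beta\beta^*\le\operatorname{diag}(s_i')$, so $C\ge0$.

By (3.2), the Schur complement belonging to $A_\gamma$ is

$$S_\gamma=D+r\bigl((B\gamma)(Bz)^*+(Bz)(B\gamma)^*\bigr)=D^{1/2}(I+Y_\gamma)D^{1/2},$$

where $Y_\gamma$ is linear in $\gamma$ and $\|Y_\gamma\|\le|\gamma|$. The space $\mathbb R^k\oplus(z\otimes\mathbb R^k)$ is invariant, and the matrix of $S_\gamma$ on it does not depend on $N$ or $z$.

Let $y(\gamma)\in\mathbb R^k$ be the component of $f(S_\gamma)b$ in $z\otimes\mathbb R^k$. Then $y(0)=0$. If the method has error at most $\varepsilon$, Lemma 2 implies

$$|y(\gamma)|\le2\varepsilon\qquad\text{for all }\gamma\in\mathcal E.\tag{3.4}$$

For sectorial or polynomial $f$, the usual formula for the derivative of a matrix function (the term $n=1$ in (2.6)) gives

$$\frac d{d\theta}y(\theta\gamma)\Big|_{\theta=0}=\frac rk\,\mathbf\Lambda\gamma,\qquad\mathbf\Lambda=\bigl(\Lambda(s_i',s_j)\bigr)_{i,j=1}^k.\tag{3.5}$$

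**LEMMA 3.** *If $f$ is sectorial and $\varepsilon\le\frac13$, then for all $k$ and all positive $s_j,s_i'$,*

$$gN(\varepsilon)\ge\log|\det\mathbf\Lambda|-k\log(ck\varepsilon L).\tag{3.6}$$

*Proof.* Let $\gamma\in\mathcal E$. By Lemma 1(ii), $y(\theta\gamma)$ is analytic and bounded by $c$ in a fixed disc $|\theta|\le\theta_0\le1$. Its Taylor polynomial of degree $O(L)$ is within $\varepsilon$ of it on $[-\theta_0/2,\theta_0/2]$, and by (3.4) is bounded there by $3\varepsilon$. Bernstein's inequality bounds the derivative at $0$ by $c\varepsilon L$.

By (3.5), $\|\mathbf\Lambda Q\|\le ck\varepsilon L$. Now take determinants and use (3.1). ∎

*Proof of the first inequality in* (2.3). By (2.5), there is $\ell=O(L)$ such that restricting the kernel $\Lambda(e^{x'},e^x)$ to $[-\ell,\ell]^2$ changes the operator by at most $\varepsilon$ in norm. The new singular values satisfy $\tilde\sigma_j\ge\sigma_j-\varepsilon$. Computing the Hilbert–Schmidt norm of the $k$th exterior power gives

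$$\int_{[-\ell,\ell]^{2k}}\bigl|\det\bigl(\Lambda(e^{x_i'},e^{x_j})\bigr)\bigr|^2dx\,dx'\ge(k!\,\tilde\sigma_1\cdots\tilde\sigma_k)^2.$$

So some choice of points has $|\det\mathbf\Lambda|\ge(k/2e\ell)^k\tilde\sigma_1\cdots\tilde\sigma_k$. Whenever $\sigma_k\ge2\varepsilon$, Lemma 3 yields

$$gN(\varepsilon)\ge\sum_{j\le k}\log\frac{\sigma_j}{c\varepsilon L^2}.$$

Maximizing over $k$ gives $gN(\varepsilon)\ge H(c\varepsilon L^2)$. For small $\varepsilon$ this is at least $H(\varepsilon^{1-\eta})$. ∎

*Proof of Theorem* 2. We first recall why a nonrational $f$ has nonsingular matrices $\mathbf\Lambda$ of every order $k$, formed from $2k$ distinct points. Suppose there is a largest such order $n\ge0$. Border a nonsingular matrix of that order with a new fixed point $s_0$ and a variable point $s'$. Expanding the vanishing determinant gives $\sum_{j=0}^nd_jf[s',s_j]=0$, with constant $d_j$ and $d_0\ne0$. Solving for $f(s')$ shows that $f$ is rational off a finite set, and hence everywhere.

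Let $f$ be nonrational, and fix such points for a given $k$. On the invariant space of dimension $2k$, the eigenvalues of $S_\gamma$ are simple for small $\gamma$. The off-diagonal blocks of the spectral projections are therefore $O(|\gamma|)$. Since $f$ is continuous, replacing it by its polynomial interpolant at the $2k$ points changes $y(\gamma)$ by $o(|\gamma|)$.

By (3.5), there is $d>0$, independent of $N$, such that $|y(\gamma)|\ge d|\gamma|$ for $|\gamma|\le d$. If $2\varepsilon<d^2$, then (3.4) and the convexity of $\mathcal E$ force $\|Q\|\le2\varepsilon/d$. From (3.1), $\liminf gN(\varepsilon)/L\ge k$, and $k$ is arbitrary.

Now let $f$ be rational. It is a combination of a constant and powers of functions $(1+\tau s)^{-1}$, with $\tau\notin(-\infty,0]$. Take $C=0$ and put $M=B^*B$. Then

$$(I+\tau S)^{-1}=I-\tau B(A+\tau M)^{-1}B^*.$$

The operator $(A+M)^{-1/2}(A+\tau M)(A+M)^{-1/2}$ is normal, with spectrum on the segment from $1$ to $\tau$. Also, $A_0+M$ preconditions $A+M$ with ratio $\kappa$. Conjugate gradients on the preconditioned normal equations therefore converge in the norm of $A+M$ at a rate depending only on $\tau$ and $\kappa$. That norm dominates $|Bv|$, so $O(L)$ products suffice. ∎

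## 4. An Optimal Iteration for Functions of Stieltjes Type

In this section $f$ is nonconstant and has the form (2.2). We take $C=0$ and $M=B^*B$. To cover fractional powers, we suppose that the nonzero eigenvalues of $S$ lie in an interval $\mathcal I$, and allow two cases:

- $\mathcal I=(0,\infty)$, and $f$ is sectorial;
- $\mathcal I=(0,1]$, and $f(s)-f(0)=O(s^\alpha)$ for some $\alpha>0$.

We regard all the shifted systems as one positive definite problem. Let $\mathcal W=L^2((1+\tau)\,dm)$. On $\mathcal W\otimes V^1$, define the inner product

$$\mathcal A(U,V)=\int\bigl((A+\tau M)U(\tau),V(\tau)\bigr)\,dm(\tau),$$

with norm $\|\cdot\|_{\mathcal A}$. The solution of

$$\mathcal A(U_b,V)=\int(b,BV)\,dm\qquad\text{for all }V\tag{4.1}$$

is $U_b(\tau)=(A+\tau M)^{-1}B^*b$, and $f(S)b=f(0)b+\int BU_b\,dm$.

Put $\varphi_s(\tau)=\sqrt s/(1+\tau s)$, so that $\int\varphi_s\varphi_{s'}\,dm=\Lambda(s,s')$. For a finite-dimensional $W\subset\mathcal W$, define

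$$\delta(W)^2=\sup_{s\in\mathcal I}\ \min_{w\in W}\int(1+\tau s)(\varphi_s-w)^2\,dm .$$

Let $y_i$ be orthonormal eigenvectors of $S$ for its nonzero eigenvalues $\lambda_i$, and let $v_i=\lambda_i^{-1/2}A^{-1}B^*y_i$. Then $(Av_i,v_j)=\delta_{ij}$, $(Mv_i,v_j)=\lambda_i\delta_{ij}$, and $U_b=\sum_i(b,y_i)\varphi_{\lambda_i}v_i$. If $\Pi$ is the $\mathcal A$-orthogonal projection onto $W\otimes V^1$, it follows that

$$\|(I-\Pi)U_b\|_{\mathcal A}\le\delta(W)|b|.\tag{4.2}$$

Choose a basis of $W$ that is orthonormal for $dm$ and orthogonal for $\tau\,dm$. In this basis, the Galerkin problem on $W\otimes V^1$ splits into $\dim W$ systems with matrices $A+\tau_iM$, $\tau_i\ge0$. A similar diagonalization is used in [1]. With the preconditioners $A_0+\tau_iM$, $n$ conjugate gradient steps from zero have relative $\mathcal A$-error at most $2\rho^n$ and use $n\dim W$ products.

Fix $0<\theta<1$, and put $n=\lceil g^{-1}\log(4/\theta)\rceil$. A tilde will denote the result of these $n$ steps, so that its relative error is at most $\theta/2$. Let $\{0\}=W_0\subset W_1\subset\dots\subset W_J$, with projections $\Pi_j$. The iteration is as follows.

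1. *Ascent.* Set $U^0=0$. For $j=1,\dots,J$, let $Z_j=\Pi_j(U_b-U^{j-1})$ and $U^j=U^{j-1}+\tilde Z_j$.
2. *Descent.* Set $R_{J+1}=Z_J-\tilde Z_J$. For $j=J,\dots,1$, let $Y_j=\Pi_jR_{j+1}$ and $R_j=Y_j-\tilde Y_j$.
3. With $U=U^J+\sum_j\tilde Y_j$, return $f(0)b+\int BU\,dm$.

Only the quantities with tildes are computed. The right-hand side for $Z_j$ is known from (4.1) and earlier products. The right-hand side for $Y_j$ is the residual of the preceding solve, restricted to the smaller space.

The ascent is nested iteration, as in [4], and supplies half of the digits. The descent supplies the other half by correcting only those parts of the algebraic error that affect the output.

**LEMMA 4.** *If $\delta(W_j)\le D\theta^j$ for $0\le j\le J$, the iteration has error at most $3D^2\theta^{2J}$. It uses at most $2n\sum_j\dim W_j$ products.*

*Proof.* We have $U_b-U^j=(I-\Pi_j)U_b+Z_j-\tilde Z_j$. By (4.2) and induction, $\|U_b-U^j\|_{\mathcal A}\le2D\theta^j$. Consequently,

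$$\|R_{j+1}\|_{\mathcal A}\le D\theta^J(\theta/2)^{J-j},\qquad0\le j\le J.$$

Since $R_{j+1}-\tilde Y_j=(I-\Pi_j)R_{j+1}+R_j$,

$$U_b-U=(I-\Pi_J)U_b+\sum_{j=0}^J(I-\Pi_j)R_{j+1}.$$

The component of the output error along a unit vector $b'$ is $\mathcal A(U_{b'},U_b-U)$. Moving each projection onto $U_{b'}$ and using (4.2), we bound it by

$$D^2\theta^{2J}+\sum_{j=0}^JD\theta^j\cdot D\theta^J(\theta/2)^{J-j}\le3D^2\theta^{2J}.\qquad∎$$

We choose the spaces by the greedy rule of reduced basis methods [2]. Given $s_1,\dots,s_k$, let $W^{(k)}$ be the span of $\varphi_{s_1},\dots,\varphi_{s_k}$. Let $s_{k+1}\in\mathcal I$ maximize the squared $L^2(m)$ distance of $\varphi_s$ from $W^{(k)}$, and call the maximum $p_{k+1}$. The functions $\varphi_s$, together with $0$, form a compact set. Hence the maxima exist and $p_k$ decreases to zero. Moreover,

$$p_1\cdots p_k=\det\bigl(\Lambda(s_i,s_j)\bigr)_{i,j=1}^k.\tag{4.3}$$

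**LEMMA 5.** *For fixed $\eta>0$, accuracy $\varepsilon$ is attained with $N$ products, where*

$$gN\le(1+\eta)\sum_i\log_+\frac{p_i}{\varepsilon^{1+2\eta}}+O(L).\tag{4.4}$$

*The constant in the last term may depend on $\eta$.*

*Proof.* We must pass from the $L^2(m)$ norm to the weighted norms in $\delta(W)$. Put $q=\varepsilon^{-\eta}$. Fix $i_0$ so that, for small $\varepsilon$, $f(q^{-i_0})-f(0)\le\varepsilon^2$ and, if $\mathcal I$ is unbounded, $f(\infty)-f(q^{i_0})\le\varepsilon^2$. Let $X$ be spanned by $(1+\tau s_*)^{-1}$ and $(1+\tau s_*)^{-2}$, for the points $s_*=q^i\in\mathcal I$ with $|i|\le i_0$. Its dimension is bounded independently of $\varepsilon$. We claim that

$$\delta(W^{(k)}+X)^2\le\max(qp_{k+1},\varepsilon^2).\tag{4.5}$$

Suppose first that $s_*\le s\le qs_*$ for one of these points. Let $w\in W^{(k)}$ be nearest to $\varphi_s$ in $L^2(m)$. By partial fractions,

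$$(\varphi_s-w)\frac{1-s_*/s}{1+\tau s_*}\in\varphi_s+W^{(k)}+X.$$

Since $(1+\tau s)/(1+\tau s_*)^2\le q$, the minimum in the definition of $\delta$ is at most $qp_{k+1}$.

For $s<q^{-i_0}$, the choice $w=0$ gives $f(s)-f(0)\le\varepsilon^2$. For $s>q^{i_0}$, note that the minimum equals

$$f(s)-f(0)-\max_{w\in W^{(k)}+X}\int\bigl(2w-(s^{-1}+\tau)w^2\bigr)\,dm .$$

The maximum here is nondecreasing in $s$, and the whole expression vanishes at $s=q^{i_0}$. So it is at most $f(\infty)-f(q^{i_0})$. This proves (4.5).

Now fix $\theta$ so small that $gn\le(1+\eta)\log(1/\theta)$. Let $D^2=\sup_{\mathcal I}(f-f(0))$, and let $J=O(L)$ be the least integer with $3D^2\theta^{2J}\le\varepsilon$. For $1\le j\le J$, put $t_j=D^2\theta^{2j}/q$, let $k_j$ be the number of $p_i$ exceeding $t_j$, and set $W_j=W^{(k_j)}+X$. By (4.5), Lemma 4 applies for small $\varepsilon$.

An index $i$ is counted in $\sum_jk_j$ at most

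$$\frac{\log_+\bigl(p_i/(\theta^2t_J)\bigr)}{2\log(1/\theta)}$$

times. Since $\theta^2t_J\ge\varepsilon^{1+2\eta}$ for small $\varepsilon$, (4.4) follows. ∎

*Proof of* (2.4). If $m$ consists of $k$ atoms, the Loewner operator has rank $k$ and $H(\varepsilon)=kL+O(1)$. Solving the $k$ systems separately then proves (2.4). Otherwise the rank is infinite, and $L=o(H(\varepsilon))$.

We compare the $p_i$ with the $\sigma_j$. By the Cauchy–Binet formula,

$$\det(f[s_i,s_j])=\frac1{k!}\int\det\Bigl(\frac1{1+\tau_ls_i}\Bigr)^2dm(\tau_1)\cdots dm(\tau_k).$$

As a function of one variable $s=s_i$, the inner determinant is $P(s)/\prod_l(1+\tau_ls)$, where $\deg P<k$. The denominator increases with $s$. Expansion in Legendre polynomials gives $sP(s)^2\le k^2\int_0^sP^2$. Applying this in each variable and using (4.3), we obtain

$$p_1\cdots p_k\le k^{2k}\int_{(0,\infty)^k}\det(f[s_i,s_j])\,ds=k^{2k}k!\,e_k\le k^{3k}e_k.\tag{4.6}$$

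Here $e_k$ is the $k$th elementary symmetric function of the $\sigma_j$. The equality is Fredholm's formula for the Loewner operator, which in this case is positive and of trace class.

Let $k$ be the number of $p_i$ exceeding a small number $t$. By Lemma 1(i), $\sum\sigma_j^\beta<\infty$ for every $0<\beta<1$. Also $e_k^\beta\le(\sum\sigma_j^\beta)^k/k!$. Thus (4.6) gives $t=O(k^{3-1/\beta})$. Taking $\beta$ small shows that $k^3\le t^{-\eta/4}$ for small $t$. Using (4.6) again,

$$\sum_i\log_+\frac{p_i}t\le\sum_j\log\bigl(1+\sigma_jt^{-1-\eta/4}\bigr)\le H(t^{1+\eta})+1.$$

For the last step, a term with $\sigma_j\ge t^{1+\eta/2}$ is at most $\log(\sigma_j/t^{1+\eta})$. The other terms sum to at most $t^{(1+\eta/2)(1-\beta)-1-\eta/4}\sum\sigma_j^\beta$, which tends to zero if $\beta$ is small.

Lemma 5 now gives

$$gN(\varepsilon)\le(1+2\eta)\,H\bigl(\varepsilon^{(1+\eta)(1+2\eta)}\bigr)$$

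for small $\varepsilon$. Since $H(t)$ is convex in $\log(1/t)$ and unbounded,

$$H(t^{1+3\eta})\ge(1+3\eta)H(t)-3\eta H(1)\ge(1+2\eta)H(t)$$

for small $t$. As $\eta$ is arbitrary, (2.4) follows. ∎

*Remark 2.* For each product with $A$, this iteration makes one application of a preconditioner for $A+\tau_iM$. Any symmetric positive definite preconditioner with ratio $\kappa$ will do, for example a multigrid cycle. Thus (2.4) also bounds the number of preconditioner applications.

## 5. The Upper Bound for Sectorial Functions

Without positivity, we use a Taylor expansion in $A-A_0$ and compress each term, in the manner of Hankel model reduction [10]. This construction is meant only to bound the number of products.

*Proof of the second inequality in* (2.3). We first move the Loewner operator to $\Gamma$. Let $\Lambda^{y,y'}$ be the operator on $L^2(\mathbb R)$ with kernel $\Lambda(e^{x+y},e^{x'+y'})$. By (2.5), it is analytic and uniformly bounded for $|\operatorname{Im}y|,|\operatorname{Im}y'|\le2a$. Real changes of $y$ or $y'$ multiply it by unitary translations.

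Choose a projection $P$ of rank $k$ with $\|\Lambda^{0,0}(I-P)\|=\sigma_{k+1}$. The three lines theorem gives $\|\Lambda^{\pm ia,0}(I-P)\|\le c\sigma_{k+1}^{1/2}$. Repeat the argument in $y'$, with a projection on the left. Each of the four operators $\Lambda^{\pm ia,\pm ia}$ then has its $(k+1)$st singular value at most $c\sigma_{k+1}^{1/4}$. The same bound follows for the $(4k+1)$st singular value of the kernel $f[\zeta,\zeta']$ on $L^2(\Gamma)$.

Let $\mathcal H$ be the closed span in $L^2(\Gamma)$ of the functions $(\zeta-s)^{-1}$, $s>0$. For $u,v\in\mathcal H$,

$$\langle u,v\rangle_f:=\frac1{2\pi i}\int_\Gamma fuv\,d\zeta=\frac1{(2\pi i)^2}\int_\Gamma\int_\Gamma f[\zeta,\zeta']u(\zeta)v(\zeta')\,d\zeta\,d\zeta'.$$

Indeed, both sides are continuous, and both equal $f[s,s']$ on the spanning functions. Hence there is an orthogonal projection $\Pi$ in $\mathcal H$, of rank at most $4k$, with

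$$|\langle u,(I-\Pi)v\rangle_f|\le c\sigma_{k+1}^{1/4}\|u\|\,\|v\|.\tag{5.1}$$

The form and this bound extend to vector-valued functions by summing over components.

We may assume that $C=0$ and $A_0=I$. Put $\Delta=A-I$, $M=B^*B$, and

$$F(\theta)=f\bigl(B(I+\theta\Delta)^{-1}B^*\bigr)b=\sum_lF_l\theta^l,$$

where the series is the Taylor expansion at $0$. By Lemma 1(ii), applied at each point of $[0,1]$, $F$ is analytic and bounded by $c$ in a fixed bounded convex neighborhood of $[0,1]$.

Map the unit disc conformally onto this neighborhood, fixing $0$, and truncate the Taylor series of the composite function. This gives coefficients $d_l$, independent of the data, such that

$$\Bigl|F(1)-\sum_{l\le n}d_lF_l\Bigr|\le\frac\varepsilon2,\qquad|d_l|\le c^n,\qquad n=O(L).\tag{5.2}$$

The vector $F_0$ is known. Let $T=\zeta(\zeta-M)^{-1}$ and $u_b=(\zeta-M)^{-1}B^*b$. Multiplication by $T$ maps $\mathcal H\otimes V^1$ into itself with norm at most $c$, and $u_b$ lies in this space with norm at most $c$. Expanding the resolvent gives, for $l\ge1$ and any unit vector $b'$,

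$$(F_l,b')=(-1)^l\bigl\langle u_{b'},\Delta(T\Delta)^{l-1}u_b\bigr\rangle_f.$$

Replace every $\Delta$ here by $\Pi\otimes\Delta$. One application of this operator needs at most $4k$ complex products with $A$. All coefficients up to order $n$ therefore cost at most $8kn$ real products.

Since $T$ and $\Delta$ are symmetric matrices for each $\zeta$, the error telescopes into $l$ terms

$$\bigl\langle(T\Delta)^{l-j}u_{b'},\,(I-\Pi)\Delta\,\bigl(T(\Pi\otimes\Delta)\bigr)^{j-1}u_b\bigr\rangle_f,\qquad1\le j\le l.$$

By (5.1), each is at most $c^l\sigma_{k+1}^{1/4}$ in absolute value. In view of (5.2), the total error is at most $\varepsilon$ if $\sigma_{k+1}\le\varepsilon^{c_1}$, for a suitable constant $c_1$.

Take $k$ to be the number of singular values exceeding $\varepsilon^{c_1}$. Then, for a constant $c_2$,

$$gN(\varepsilon)\le c_2kL\le H(\varepsilon^{c_1+c_2}).$$

Theorem 1 is now proved. ∎

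## 6. Applications to Fractional Powers and the Exponential

In this section $B=I$ and $C=0$.

**THEOREM 3.** *Fix $\kappa>1$, and consider deterministic methods for all pairs $A,A_0$ satisfying* (1.3).

(i) *Let $0<\alpha<1$. The least number of products needed to compute $(I+A)^{-\alpha}b$ to accuracy $\varepsilon$ is*

$$(1+o(1))\,\frac{L^3}{12\pi^2\alpha g}.$$

*The same holds for $A^{-\alpha}b$ under the additional assumption $A\ge I$.*

(ii) *For small $\varepsilon$, the least number needed for $e^{-A}b$ lies between $L^2/c$ and $cL^2$.*

*Remark 3.* By Stahl's theorem [15], best rational approximation of $s^\alpha$ on $[0,1]$ reaches accuracy $\varepsilon$ with about $L^2/(4\pi^2\alpha)$ poles. Spending $L/g$ products on each pole costs three times the amount in (i). Thus the standard approach has the right order, and the iteration of Section 4 has the right constant as well.

*Proof.* Let $\Lambda_\alpha$ be the kernel $\Lambda$ for $f(s)=s^\alpha$. We first show that

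$$\sup_k\ \sup_{s_i\in(0,1]}\log\Bigl(\varepsilon^{-k}\det\bigl(\Lambda_\alpha(s_i,s_j)\bigr)\Bigr)=(1+o(1))\frac{L^3}{12\pi^2\alpha}.\tag{6.1}$$

We have

$$\Lambda_\alpha(e^{-x},e^{-x'})=e^{-\alpha(x+x')/2}\,\frac{\sinh(\alpha(x-x')/2)}{\sinh((x-x')/2)}.$$

The Fourier transforms of $\sinh(\alpha u/2)/\sinh(u/2)$ and $1/\cosh(u/4)$ are, respectively,

$$\frac{2\pi\sin\pi\alpha}{\cosh2\pi\xi+\cos\pi\alpha}\qquad\text{and}\qquad\frac{4\pi}{\cosh2\pi\xi}.$$

These are positive and comparable, so the corresponding determinants of order $k$ differ by a factor $e^{O(k)}$. Cauchy's determinant formula evaluates the second as $\prod_{i<j}\tanh^2((x_i-x_j)/4)$. With $s_i=e^{-x_i}$, the logarithm in (6.1) is therefore

$$\sum_i(L-\alpha x_i)-\sum_{i\ne j}G(x_i-x_j)+O(k),\qquad G(u)=\log\coth\frac{|u|}4.\tag{6.2}$$

The function $G$ is convex and decreasing on $(0,\infty)$, and $\int_{\mathbb R}G=\pi^2$.

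For the lower estimate, put $\mu(x)=(L-\alpha x)_+/(2\pi^2)$. Take $x_1=1$, and choose further points, as long as possible, by $\int_{x_i}^{x_{i+1}}\mu=1$. Then $k=O(L^2)$. Since $G$ decreases with $|u|$ and $\mu$ is Lipschitz,

$$\sum_{j\ne i}G(x_i-x_j)\le(G*\mu)(x_i)\le\pi^2\mu(x_i)+O(1).$$

Hence (6.2) is at least

$$\pi^2\sum_i\mu(x_i)-O(L^2)\ge\pi^2\int_1^\infty\mu^2-O(L^2)=\frac{L^3}{12\pi^2\alpha}-O(L^2).$$

For the upper estimate, choose an even continuous function $G_0$, convex on $(0,\infty)$ and supported in some $[-\ell,\ell]$, with $0\le G_0\le G$. Its integral $m_0$ can be taken arbitrarily close to $\pi^2$. By Pólya's criterion, $G_0$ is positive definite. Thus, for any bounded $\mu$ of compact support,

$$\sum_{i\ne j}G(x_i-x_j)\ge2\sum_i(G_0*\mu)(x_i)-m_0\int\mu^2-kG_0(0).$$

Take $\mu(x)=(L+c_0-\alpha x)_+/(2m_0)$ for $x\ge-\ell$, and zero otherwise. Then $2(G_0*\mu)(x)\ge L+c_0-\alpha\ell-\alpha x$ for $x\ge0$. For a large enough constant $c_0$, (6.2) is at most

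$$m_0\int\mu^2=(1+o(1))\frac{L^3}{12m_0\alpha}.$$

This proves (6.1).

The function $s^\alpha$ has the form (2.2). By (4.3), (6.1) and Lemma 5 with $\mathcal I=(0,1]$, the asserted upper bound holds for $A^{-\alpha}b$ when $A\ge I$. Since $I+A_0$ preconditions $I+A$, any method for this problem also computes $(I+A)^{-\alpha}b$. It remains to prove the lower bound for the latter problem.

Here $f(s)=(s/(1+s))^\alpha$, which is sectorial. With $\hat s=s/(1+s)$, its kernel is

$$\Lambda(s,s')=\sqrt{(1-\hat s)(1-\hat s')}\;\Lambda_\alpha(\hat s,\hat s').$$

Apply Lemma 3 and Remark 1 with $s_i'=s_i$ and $\hat s_i=e^{-x_i}$, where the $x_i\ge1$ are the points of the lower estimate. The factors $1-\hat s_i$ and the term $k\log(ckL)$ contribute only $O(L^2\log L)$. This proves (i).

For (ii), we use the sectorial function $f(s)=e^{-1/s}$. By [7], there are rational functions of degree $n$ that approximate it uniformly on $[0,\infty]$ within $ce^{-n/c}$. The Loewner operator of such a rational function has rank at most $n$. The Loewner operator of the error is a commutator with the Hilbert transform, so its norm is at most $2\pi$ times the uniform error. Hence $\sigma_j\le ce^{-j/c}$ and $H(\varepsilon)=O(L^2)$. Theorem 1 gives the upper bound.

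For the lower bound, take $s_j=s_j'=1/j$. Then

$$\Lambda(1/i,1/j)=\sqrt{ij}\,e^{-i}\int_1^ex^{i-j-1}\,dx .$$

After the order of the columns is reversed, the integrals form the Gram matrix of $1,x,\dots,x^{k-1}$ on $[1,e]$ with the weight $x^{-k}\ge e^{-k}$. Comparison with the norms of the monic Legendre polynomials gives $|\det\mathbf\Lambda|\ge e^{-ck^2}$. By Lemma 3,

$$gN(\varepsilon)\ge kL-ck^2-k\log(ckL).$$

Taking $k$ to be the integer part of a small multiple of $L$, and using Remark 1, proves (ii). ∎
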